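# When the learned policy becomes the logging policy: minimax regret of retraining loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** In offline-to-online learning, a bandit learner receives a log of $m$ samples and is then deployed. Often the deployment produces the next log and the old one is deleted. We ask how well one fixed learning rule can do when it is applied repeatedly to logs of its own making. The LCB and UCB algorithms lose order $m^{-1/2}$ per round forever. Much better is possible, because the arm counts of a log carry information about earlier logs. Our main result gives the minimax regret of this loop, started from a roughly balanced log, for any fixed number of arms $K$, any $m$ and any horizon $T$, up to powers of $\log T$. If the policy is frozen during each deployment, the regret is $\sqrt T$ until $T=m^2$, then grows as $T^{(2K-2)/(3K-4)}$, and finally equals $Tm^{-K/2}$. In particular, useless arms make the problem easier. If the learner may adapt while deployed, the $\sqrt T$ rate lasts until $T=m^3$. We then require each frozen policy to be no worse, in expectation, than its logging policy. The best long-run loss per round becomes $\Theta(1/(1+m_{\min}))$ with universal constants, where $m_{\min}$ is the smallest arm count in the first log. This is the square of the offline rate.

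## 1 Introduction

Sentenac, Lee and Szepesvári (2025) study a bandit learner that starts from the counts and empirical means of an offline dataset. They evaluate it against the best arm and against the logging policy, which plays each arm in proportion to its count. They show that pessimism (LCB) suits short horizons and optimism (UCB) suits long ones, and they give an algorithm that combines the two.

Their advertising experiment has a feature that their theory does not model. The data used for training were produced by an earlier learned model, and the data behind that model are assumed to be gone, as regulation often requires. A system run in this way is a loop: each learned policy is the logging policy of the next learner, and only the latest log survives. How well can such a loop learn?

One might expect a learner that never holds more than $m$ past samples to be blind to gaps below $m^{-1/2}$. LCB and UCB do lose this much per round. However, the counts in the log were chosen by the previous learner and reflect data that no longer exist. They form a memory with two unusual properties. It is noisy when actions are sampled from a policy. It is also costly, since writing to it means pulling arms that may be bad.

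Our first contribution is the minimax regret of the loop across all horizons, both for policies frozen during deployment and for learners that adapt online. The upper bound comes from an algorithm that stores a sequential test in the arm counts. The lower bound is the main technical step. It shows that no rule makes better use of the log, and it accounts for both the noise and the cost of this memory.

Our second contribution concerns regret against the logging policy. We determine the best long-run performance of frozen policies that never have positive expected regret against their own logging policy. A parameter-free imitation rule attains it. Up to logarithms, the requirement is free in the long run with two arms, and it costs a power of $m$ with three or more.

## 2 Related Works

**Offline-to-online learning**: The minimax regret with one offline dataset is known up to logarithms (Cheung and Lyu, 2024; Sentenac et al., 2025), with extensions to linear bandits (Chandak et al., 2026a,b). Müller et al. (2025) obtain constant regret against a fully supported baseline together with $\tilde O(\sqrt T)$ regret. These learners are never made to forget.

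**Finite memory and data retention**: Robbins (1956) introduced bandits in which only the last few outcomes are remembered. Hellman and Cover (1970) and Cover and Hellman (1970) found the optimal asymptotic performance of time-invariant finite automata for testing and for two-armed bandits. Our bounded counter follows their idea. Huang et al. (2026) study joint limits on batches and bits of memory. The automata and bit memories in these works are exact and free to write, whereas ours is neither.

Schneider and Vodrahalli (2024) obtain per-round regret $\Theta(m^{-1/2})$ with full information and recall of $m$ reward vectors. Closest in spirit are Immorlica et al. (2024). They show, for mean estimation and regression, that the choice of which samples to retain can encode deleted data. The idea of using a dataset as memory is theirs. Here the learner can shape the dataset only by acting, and it pays regret for doing so.

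**Imitation dynamics**: Rules that improve on the behavior they observe were studied by Schlag (1998) and Börgers et al. (2004). The rule of Section 5.2 is a proportional imitation rule of this kind and generates a Wright–Fisher process. For two types, its $1/m$ scale is familiar from Kimura's (1962) diffusion approximation. Celis et al. (2017) and Lazarsfeld and Alistarh (2023) bound the regret of related population dynamics, the latter treating the means as fixed constants. We add a bound that is uniform over means, counts and horizons, and a matching lower bound over all improving rules.

## 3 Setting and Notation

There are $K\ge2$ arms. Arm $i$ gives independent rewards in $[0,1]$ with mean $\mu_i$, and $\mu^*=\max_i\mu_i$. A *log* $D$ consists of one list of rewards per arm, of total length $m\ge K$, without time stamps. We write $n_i$ and $\hat\mu_i$ for the count and empirical mean of arm $i$, with $\hat\mu_i=0$ if $n_i=0$. The logging policy is $p_i=n_i/m$, and we set $\mu_0=\sum_ip_i\mu_i$ and $\hat\mu_0=\sum_ip_i\hat\mu_i$.

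The first log $D_0$ has fixed counts $\mathbf m=(m_i)$, the smallest of which is $m_{\min}$. It is *spread* if $m_{\min}\ge m/(2K)$. For $g=1,\dots,G$, a *rule* reads $D_{g-1}$ and plays for $m$ rounds. The rewards of this *deployment* form $D_g$, and everything else is erased. The same rule is used for every $g$, with fresh randomness. It may depend on $\mathbf m$ and on the horizon $T=Gm$, but it is not told $g$. We consider two classes.

- An **offline rule** maps the log to a possibly random policy $\pi$ and draws the $m$ arms independently from $\pi$.
- An **adaptive rule** is any offline-to-online algorithm with horizon $m$.

With $I(t)$ the arm played in round $t$, the worst-case regret is
$$\mathcal R(T)=\sup\ \mathbb E\sum_{t=1}^T(\mu^*-\mu_{I(t)}),$$
where the supremum is over reward distributions.

Let $\kappa=1/2$ for offline rules and $\kappa=1$ for adaptive rules. Our results are stated in terms of
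$$N_q=(m\,q^{K-2})^{\kappa},\qquad \Psi=\sqrt T+\min_{q\in\{1,\dots,m\}}\left\{(q-1)N_q^2+\frac{T}{\sqrt m\,N_q}\right\}.\tag{1}$$

We write $L=\log T$. The constant $C$ is universal, while $C_K$ and $c_K$ are positive and depend only on $K$. Their values may change from line to line.

## 4 The Relay Algorithm

Formula (1) can be read as follows. Suppose that two arms are being compared and fewer than $q$ pulls per deployment go to the others. The counts can then hold about $N_q$ distinguishable values. A counter with this range resolves a gap of $1/(\sqrt mN_q)$ in about $N_q^2$ deployments, each of which wastes up to $q-1$ pulls.

Relay implements this idea. It runs successive elimination (Even-Dar et al., 2006) as a finite-state machine and represents each state by a policy, called its *codeword*.

**Codewords.** Let $q$ attain the minimum in (1). For arms $a<b$, consider the policies with
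$$\tfrac16\le\pi_a\le\tfrac15,\qquad \pi_i\le\frac{q-1}{4Km}\quad(i\notin\{a,b\}).$$
All of them have $\pi_b>1/2$.

- In the adaptive case, $\mathcal C_{ab}$ consists of those with $m\pi$ integral. Deploying $\pi$ means pulling each arm $i$ exactly $m\pi_i$ times.
- In the offline case, $\mathcal C_{ab}$ consists of those for which every $\sqrt{\pi_i}$ with $i\ne b$ is an integer multiple of $\eta=\sqrt{(2K+4)L/m}$.

**States.** Let $\varepsilon_j=2^{-j}/\sqrt m$ and $B_j=2^j\lceil9L\rceil$. Let $J$ be the largest integer with $2^J\le\sqrt{T/m}$ and $2^{K+3}B_J\le|\mathcal C_{ab}|$. The size of $\mathcal C_{ab}$ does not depend on the pair.

The machine keeps a set $A$ of active arms. It runs through the *tests* $(j,a,b)$, with $0\le j\le J$ and $a\ne b$, in lexicographic order, skipping those that involve an inactive arm. During a test, its state is $(j,a,b,A,z)$, where $z$ is an integer counter with $|z|<B_j$.

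At most $2^{K+3}B_J$ states involve a given pair of arms, so they can be assigned distinct codewords from that pair's set. There is also a start state with codeword $\mathbf m/m$. Finally, each arm has a final state, whose codeword is the point mass on that arm.

> **Algorithm 1: Relay** (one deployment)
>
> **Input:** the counts $n_i$ and means $\hat\mu_i$ of the current log.
>
> 1. Find the codeword $\pi$ maximizing $\prod_i\pi_i^{n_i}$, and load its state.
> 2. In the start state, set $A=\{i:\hat\mu_i\ge\max_k\hat\mu_k-2\sqrt{KL/m}\}$ and move to the first test, with $z=0$.
> 3. If instead the loaded state is $(j,a,b,A,z)$, let $Y=\dfrac{n_a\hat\mu_a}{m\pi_a}-\dfrac{n_b\hat\mu_b}{m\pi_b}$. Round $\sqrt m\,(Y-\varepsilon_j)$ at random, without bias, to a neighboring integer. Add this integer and an independent uniform sign to $z$. If $z\ge B_j$, remove $b$ from $A$. If $|z|\ge B_j$, move to the next test, with $z=0$.
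> 4. If no test is left, move to the final state of an active arm. Final states never change.
> 5. Deploy the codeword of the current state.

**Theorem 1.** *Suppose that the first log is spread and $m\ge C_KL^{K+1}$. In both the offline and the adaptive case, Relay is well defined and*
$$\mathcal R(T)\le C_KL^{(K+3)/2}\,\Psi .$$

*Sketch of Proof*: The codewords are far enough apart that Step 1 rarely fails. A test at level $j$ lasts $O(B_j^2)$ deployments on average and involves only arms with gaps of order $\varepsilon_j$. The full proof is in Section 6.1. $\square$

**Remark.** The condition on $m$ only affects logarithms. Since $\Psi\ge Tm^{-K}$, every rule satisfies $\mathcal R(T)\le T\le C_KL^{K(K+1)}\Psi$ when the condition fails.

## 5 Regret Analysis of Retraining Loops

Table 1 summarizes the minimax results. It follows from (1) by taking $q$ of order $(T/m^2)^{2/(3K-4)}$ for offline rules and $(T/m^{7/2})^{1/(3K-5)}$ for adaptive rules, clipped to $[1,m]$.

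| Rules | Horizon | Minimax regret |
|---|---|---|
| Offline | $T\le m^2$ | $\sqrt T$ |
| | $m^2\le T\le m^{3K/2}$ | $m\,(T/m^2)^{\frac{2K-2}{3K-4}}$ |
| | $T\ge m^{3K/2}$ | $T\,m^{-K/2}$ |
| Adaptive | $T\le m^3$ | $\sqrt T$ |
| | $m^3\le T\le m^{7/2}$ | $T\,m^{-3/2}$ |
| | $m^{7/2}\le T\le m^{3K-3/2}$ | $m^2\,(T/m^{7/2})^{\frac{2K-3}{3K-5}}$ |
| | $T\ge m^{3K-3/2}$ | $T\,m^{1/2-K}$ |

*Table 1: Minimax regret from a spread first log, for fixed $K$ and up to powers of $\log T$.*

### 5.1 Minimax regret

**Theorem 2 (Lower bound for every rule).** *For any initial counts, every offline or adaptive rule satisfies, with the corresponding value of $\kappa$,*
$$\mathcal R(T)\ge c_KL^{-5/2}\,\Psi .$$

*Sketch of Proof*: If the regret is small, the share of pulls given to an arm must change quickly with its mean. We write the derivative of this share in terms of the increments of a bounded approximate martingale. Deployments that waste many pulls are rare. The others can produce only about $N_q$ distinguishable count vectors, which limits the total movement of the martingale. See Section 6.2. $\square$

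Thus, up to logarithms, the log size needed for $\sqrt T$ regret is $T^{1/2}$ for offline rules and $T^{1/3}$ for adaptive ones. Relay uses adaptivity only to fix the counts exactly, so the whole difference comes from whether the counts are random. For long horizons, adding an arm that always pays zero improves the exponent of $m$, because its count is additional memory.

For comparison, consider UCB and LCB as adaptive rules. They maximize $\hat\mu_i+\beta/\sqrt{k_i}$ and $\hat\mu_i-\beta/\sqrt{k_i}$, respectively, for a fixed $\beta\ge1$. Here $k_i$ and $\hat\mu_i$ combine the log with the deployment so far, and the index is $\pm\infty$ when $k_i=0$.

**Proposition 1 (UCB and LCB in the loop).** *If $m_{\min}\ge1$ and $G\ge2$, both algorithms have $\mathcal R(T)\ge T/(50\sqrt m)$.*

*Sketch of Proof*: UCB repeats its exploration after each deletion, and LCB never returns to an arm that has left the log. See Appendix A.1. $\square$

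### 5.2 Regret against the logging policy

Call an offline rule **safe** if $\mathbb E\sum_i\pi_i\mu_i\ge\mu_0$ for every instance and every count vector of total $m$. In the notation of Sentenac et al., this says that $\mathcal R^{\log}(m)\le0$ for all counts. An example is *proportional imitation*,
$$\pi_i=\frac{n_i}{m}\Big(1+\frac{\hat\mu_i-\hat\mu_0}{2}\Big).\tag{2}$$

**Theorem 3 (Safe rules).** *Fix any $K$, any initial counts and any horizon.*

*(a) Rule (2) is safe. For every $u\in[0,1]$, with $m(u)=\sum_{i:\mu_i\ge u}m_i$, it satisfies*
$$\mathbb E\sum_{t=1}^T(u-\mu_{I(t)})_+\le\frac{8T}{m(u)+1}+12\,m\log\Big(1+\frac{m+1}{m(u)+1}\Big).$$

*(b) Every safe rule has $\mathcal R(T)\ge \dfrac{T}{2000\,(m_{\min}+1)}$.*

*Sketch of Proof*: For (a), we track the minimum of the current shortfall and a multiple of the inverse count of good arms. This minimum is a supermartingale. For (b), safety makes each count a martingale when all means are equal. An arm with initial count $k$ is then sampled only $O(k^2)$ times before its count grows by half or vanishes. See Appendices A.2 and A.3. $\square$

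Taking $u=\mu^*$, the minimax regret among safe rules is $\Theta(T/(m_{\min}+1))$, with universal constants, for all $T\ge m(m_{\min}+1)\log(m+2)$. Taking $u=\mu_i$, the long-run reward per round is at least
$$\max_i\Big\{\mu_i-\frac{8}{m_i+1}\Big\}.$$
This has the form of the usual guarantee for pessimism, with the penalty $m_i^{-1/2}$ replaced by its square. From a spread log with $m$ of order $\sqrt{KT/\log K}$, rule (2) has regret $O(\sqrt{KT\log K})$. Comparing with Table 1, safety costs a factor $m^{K/2-1}$ at long horizons.

## 6 Proofs of the main theorems

### 6.1 Proof of Theorem 1

**The codebook.** We take the constant in the assumption on $m$ large enough that $m\ge60$ and $\eta\le1/(40K)$.

In $\mathcal C_{ab}$, the coordinate $\pi_a$ has order $m$ possible values in the adaptive case and order $1/\eta$ in the offline case. Each of the $K-2$ small coordinates has, respectively, $\lceil q/(4K)\rceil$ or $1+\lfloor\eta^{-1}\sqrt{(q-1)/(4Km)}\rfloor$ values. In both cases,
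$$c_KL^{-(K-1)/2}N_q\le|\mathcal C_{ab}|\le C_KN_q .$$
As $N_q\ge\sqrt m$, the assumption on $m$ gives $J\ge0$. By the definition of $J$,
$$2^J\le\min\{\sqrt{T/m},\,C_KN_q\},\qquad 2^{-J}\le2\sqrt{m/T}+C_KL^{(K+1)/2}/N_q.\tag{3}$$

Distinct codewords that do not lie in a common $\mathcal C_{ab}$ differ by at least $1/(20K)$ in some coordinate:

- For $K\ge3$, a member of $\mathcal C_{ab}$ has coordinate $b$ above $1/2$, coordinate $a$ in $[1/6,1/5]$, and all others at most $1/(4K)\le1/12$. This separates different pairs.
- The start codeword has all coordinates at least $1/(2K)$. This separates it from $\mathcal C_{ab}$ through a small coordinate if $K\ge3$, and through coordinate $a$ if $K=2$.
- Every codeword that is not a point mass has two coordinates of size at least $1/(6K)$. This separates it from the point masses.

Since $|\sqrt x-\sqrt y|\ge|x-y|/2$ on $[0,1]$, any two distinct offline codewords satisfy $\|\sqrt\pi-\sqrt{\pi'}\|_2\ge\eta$.

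**Decoding.** If the counts equal $m\pi$ for a codeword $\pi$, then $\pi$ is the unique maximizer in Step 1. This covers the first log and the adaptive case.

In the offline case, suppose that $\pi$ was deployed. By Markov's inequality for the square root of the likelihood ratio, another codeword $\pi'$ is at least as likely as $\pi$ with probability at most
$$\Big(\sum_i\sqrt{\pi_i\pi_i'}\Big)^m\le e^{-m\eta^2/2}=T^{-K-2}.$$
There are at most $C_KT^K$ codewords and $T$ deployments. Decoding errors therefore contribute at most $C_K$ to the regret. From now on we analyze the process in which Step 1 is always correct.

**Errors of a test.** Fix a test $(j,a,b)$ and write $B=B_j$. Given the past, each increment of the counter has the form $d+\zeta$, where $d=\sqrt m(\mu_a-\mu_b-\varepsilon_j)$ and $\zeta$ is centered.

The variable $mY$ is a sum of $m$ independent terms, each confined to an interval of length $8$. Applying Hoeffding's lemma to these terms, to the rounding and to the sign gives
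$$\mathbb E[e^{s\zeta}\mid\text{past}]\le e^{(16+1/4+1)s^2/2}\le e^{9s^2}.$$
Thus $\zeta$ has conditional variance at most $18$ and conditional fourth moment at most $C$. Its conditional variance is at least $1$ because of the sign.

If $\mu_a\le\mu_b$, then $d\le-2^{-j}$ and $\exp(2^{-j}z/9)$ is a supermartingale. So $b$ is removed with probability at most $\exp(-2^{-j}B/9)\le1/T$. Symmetrically, if $\mu_a-\mu_b\ge2\varepsilon_j$, the test ends without removing $b$ with probability at most $1/T$.

**Length of a test.** Let $\tau$ be the number of deployments in the test. By symmetry, assume $d\ge0$.

If $d>3B$, Chebyshev's inequality and $B\ge7$ show that each step ends the test with probability at least $1/2$.

Otherwise, note that $(z+B)^2$ grows by at least $1$ per step in conditional expectation. At time $\tau\wedge k$, we have $|z+B|\le5B+\max_{l\le\tau\wedge k}|\zeta_l|$. With $t=\mathbb E[\tau\wedge k]$, this yields
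$$t\le50B^2+2\Big(\mathbb E\sum_{l\le\tau\wedge k}\zeta_l^4\Big)^{1/2}\le50B^2+C\sqrt t .$$
In both cases $\mathbb E\tau\le CB^2$, conditionally on the history before the test.

**The regret.** Call a *mistake* either of the two test errors above, or an error larger than $\sqrt{KL/m}$ in an empirical mean of $D_0$. Since $D_0$ is spread, the latter has probability at most $2K/T$ by Hoeffding's inequality. There are at most $K^2(J+1)$ tests, so the regret incurred after a mistake has expectation at most $C_KL$.

Until a mistake occurs, all optimal arms are active. The arms surviving Step 2 have gaps at most $4\sqrt{KL}\,\varepsilon_0$. An arm surviving level $j$ has been tested against an optimal arm, so its gap is below $2\varepsilon_j$.

A deployment at level $j$ therefore has expected regret at most $4\sqrt{KL}\,m\varepsilon_j+q-1$, and the final arm has gap at most $2\varepsilon_J$. Hence
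$$
\begin{aligned}
\mathcal R(T)&\le C_KL+C_K\sum_{j=0}^JB_j^2\big(\sqrt L\,m\varepsilon_j+q-1\big)+2T\varepsilon_J\\
&\le C_KL^{5/2}\big(2^J\sqrt m+4^J(q-1)\big)+\frac{2T}{2^J\sqrt m}.
\end{aligned}
$$
Substituting (3) proves the theorem. $\square$

### 6.2 Proof of Theorem 2

We begin with a lemma on the total movement of an approximate martingale.

**Lemma 1.** *Let $(D_g)_{g\ge0}$ be a finite Markov chain with kernel $P$. Let $\lambda\in(0,1)$ and $\rho=1-\lambda$. Let $h$ take values in $[0,1]$ and satisfy $|h-Ph|\le\lambda$, and put $\xi_g=h(D_{g+1})-Ph(D_g)$.*

*Let $\nu$ be a measure on the states, of total mass $W$. Call a state $D$ covered if $\sum_{D'}\min\{P(D,D'),\nu(D')\}\ge3/4$. Then*
$$\sum_{g\ge0}\rho^g\,\mathbb E\xi_g^2\le4,\qquad \sum_{g\ge0}\rho^g\,\mathbb E\big[|\xi_g|\,\mathbf 1\{D_g\text{ covered}\}\big]\le96\,W\log(1+1/\lambda)+1 .$$

*Proof*: Let $\phi:[0,1]\to[0,\Lambda]$ be convex and $\Lambda$-Lipschitz. Define
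$$\Gamma(D)=P(\phi\circ h)(D)-\phi(Ph(D))\ge0,\qquad a_g=\mathbb E\,\phi(h(D_g)).$$
Then $\mathbb E\,\Gamma(D_g)\le a_{g+1}-a_g+\lambda\Lambda$. Moreover, $\sum_g\rho^g(a_{g+1}-a_g)=-a_0+\lambda\sum_{g\ge1}\rho^{g-1}a_g\le\Lambda$. Therefore
$$\sum_{g\ge0}\rho^g\,\mathbb E\,\Gamma(D_g)\le2\Lambda.\tag{4}$$
The choice $\phi(x)=x^2$ gives the first claim.

For the second, define $\phi$ by $\phi(0)=\phi'(0)=0$ and
$$\phi''(x)=\sum_{D'}\frac{\nu(D')}{|x-h(D')|+\lambda}.$$
Integrating, we may take $\Lambda=2W\log(1+1/\lambda)$.

Fix a covered state $D$. Let $x_0=Ph(D)$, let $\xi=h(D')-x_0$ with $D'\sim P(D,\cdot)$, and let $v=\mathbb E|\xi|$. By Markov's inequality, the states with $|h(D')-x_0|>2v$ have probability at most $1/2$. Since $D$ is covered, the remaining states have $\nu$-mass at least $1/4$. Consequently,
$$\phi''(x)\ge\frac1{4(|x-x_0|+2v+\lambda)}\quad\text{for all }x\in[0,1].$$
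Taylor's formula and the Cauchy–Schwarz inequality give
$$\Gamma(D)\ge\frac18\,\mathbb E\frac{\xi^2}{|\xi|+2v+\lambda}\ge\frac{v^2}{8(3v+\lambda)}\ge\frac{v-\lambda}{24}.$$
Thus $v\le24\,\Gamma(D)+\lambda$, and (4) concludes the proof. $\square$

**The instances.** Fix a rule and write $R=\mathcal R(T)$. For $|\theta|\le1/4$, let arm 1 be Bernoulli with mean $1/2+\theta$. Let arm 2 always pay $1/2$, and let all other arms pay $0$. A pull of one of the arms $3,\dots,K$ is called *wasted*. It costs at least $1/2$.

Arm 1 is sampled at most $2T$ times, including the first log. For $\theta=\pm1/(10\sqrt T)$, the two laws of the history have Kullback–Leibler divergence at most $2T\cdot\frac{16}{3}(2\theta)^2<1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The two regrets then sum to at least $T|\theta|/2$, so
$$R\ge\sqrt T/40.\tag{5}$$

Since $\Psi\le\sqrt T+T/m$, this proves the theorem if $T\le m^2$ or $T<8$. Assume from now on that neither holds. Set $\lambda=L/G$ and $\rho=1-\lambda$. We have $\lambda<1$ because $G>\sqrt T$, and $\rho^G\le1/T$.

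**The chain of logs.** The logs form a finite Markov chain, which we continue beyond time $G$ with the same rule. For a log $D$ with $s$ successes on arm 1, let $\ell_\theta(D)=(\frac12+\theta)^s(\frac12-\theta)^{n_1-s}$. The kernel factors as
$$P(D,D')=Q(D,D')\,\ell_\theta(D').$$
Here $Q(D,D')$ is the probability that the rule, started from $D$ and fed the rewards listed in $D'$, pulls each arm exactly as often as $D'$ specifies. It does not depend on $\theta$.

If $D'$ has counts $\mathbf n$, then $Q(D,D')\le w(\mathbf n)$, where $w=1$ for adaptive rules. For offline rules, $w$ is the maximized multinomial likelihood (Shtarkov, 1987):
$$w(\mathbf n)=\frac{m!}{m^m}\prod_i\frac{n_i^{n_i}}{n_i!}\le\frac{e\sqrt m}{\prod_i\sqrt{n_i+1}}.$$
The inequality uses $m!\le e\sqrt m\,(m/e)^m$ and $k!\ge\sqrt{k+1}\,(k/e)^k$.

For $1\le q\le m+1$, let $\nu(D')=w(\mathbf n)\ell_\theta(D')$ if $D'$ has fewer than $q$ wasted pulls, and $\nu(D')=0$ otherwise. The values of $\ell_\theta$ sum to one over the logs with given counts. So the mass $W_q$ of $\nu$ is the sum of $w(\mathbf n)$ over count vectors with fewer than $q$ wasted pulls.

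In the adaptive case, $W_q\le(m+1)q^{K-2}$. In the offline case, we use
$$\sum_{k=0}^r\frac1{\sqrt{(k+1)(r-k+1)}}\le4,\qquad\sum_{k<q}\frac1{\sqrt{k+1}}\le2\sqrt q$$
to get $W_q\le4e\sqrt m\,(2\sqrt q)^{K-2}$. In both cases,
$$1\le W_q\le C_KN_q.\tag{6}$$

We will show that, for every $1\le q\le m+1$,
$$T\le CLR\sqrt m\,\Big(L^{3/2}W_q+\mathbf 1\{q\le m\}\sqrt{R/q}\Big).\tag{7}$$

**Small regret forces a large derivative.** Let $\Delta=8LR/T$. If $\Delta>1/4$, then (7) is immediate, so assume $\Delta\le1/4$. Put $f(D)=n_1/m$ and
$$F(\theta)=\lambda\sum_{g\ge1}\rho^{g-1}\,\mathbb E_\theta f(D_g).$$
At $\theta=-\Delta$, each pull of arm 1 costs $\Delta$. Hence
$$F(-\Delta)\le\frac{\lambda R}{m\Delta}+\rho^G\le\frac18+\frac1T\le\frac14 .$$
In the same way, $1-F(\Delta)\le1/4$. By the mean value theorem, there is a $\theta\in[-\Delta,\Delta]$ with
$$F'(\theta)\ge\frac1{4\Delta}=\frac{T}{32LR}.\tag{8}$$
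We work at this value of $\theta$ from now on.

**A formula for the derivative.** Let $h=\lambda\sum_{k\ge0}\rho^kP^kf$. It takes values in $[0,1]$ and solves $h=\lambda f+\rho Ph$, so $|h-Ph|\le\lambda$. Also, $F=\mathbb E\,Ph(D_0)$.

Let a dot denote differentiation in $\theta$. The equation for $h$ gives $\dot h=\sum_{k\ge0}\rho^{k+1}P^k\dot Ph$. Let $\sigma_g=\partial_\theta\log\ell_\theta(D_g)$. Since $\dot P\mathbf 1=0$, we have $\dot Ph(D_g)=\mathbb E[\sigma_{g+1}\xi_g\mid D_g]$, with $\xi_g$ as in Lemma 1. Therefore
$$F'(\theta)=\mathbb E[\sigma_0\,Ph(D_0)]+\sum_{g\ge0}\rho^g\,\mathbb E[\sigma_{g+1}\xi_g].\tag{9}$$

Each score equals $(s-n_1(\frac12+\theta))/(\frac14-\theta^2)$. Its numerator is a centered Bernoulli random walk evaluated at an index of at most $m$, and its denominator is at least $3/16$. Hoeffding's maximal inequality gives
$$\mathbb P(|\sigma_{g+1}|>x\mid D_g)\le2e^{-x^2/(15m)},\qquad\mathbb E[\sigma_{g+1}^2\mid D_g]\le30m.\tag{10}$$
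The same bounds hold for $\sigma_0$, so the first term of (9) is at most $\sqrt{30m}$. We split the sum according to whether $D_g$ is covered by $\nu$.

**Covered states.** Since $|\xi_g|\le1$, we have
$$|\sigma_{g+1}\xi_g|\le\sqrt{30mL}\,|\xi_g|+|\sigma_{g+1}|\,\mathbf 1\{|\sigma_{g+1}|>\sqrt{30mL}\}.$$
By (10) and Cauchy–Schwarz, the last term has mean at most $8\sqrt m/T$. Using Lemma 1 and $1/\lambda\le T$, the covered states contribute at most $C\sqrt m\,L^{3/2}W_q$ to (9).

**Uncovered states.** There are none if $q=m+1$. Otherwise, from an uncovered state the next deployment wastes at least $q$ pulls with probability above $1/4$. Its expected regret is then at least $q/8$. Hence
$$\sum_{g\ge0}\rho^g\,\mathbb P(D_g\text{ uncovered})\le\frac{8R}{q}+\frac{\rho^G}{\lambda}\le\frac{8R}q+1 .$$
By Cauchy–Schwarz, (10) and Lemma 1, these states contribute at most $2\sqrt{30m(8R/q+1)}$. Adding the three contributions and comparing with (8) proves (7).

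**Choice of $q$.** Let $q$ be the largest integer in $\{1,\dots,m\}$ with $(q-1)N_q^2\le R$. Note that $N_{q+1}\le2^KN_q$.

If $q<m$, then $\sqrt{R/q}<N_{q+1}$, and we apply (7) with $q$. If $q=m$, we apply (7) with $m+1$. In both cases, (6) gives $T\le C_KL^{5/2}R\sqrt m\,N_q$. Together with (5),
$$\Psi\le\sqrt T+(q-1)N_q^2+\frac T{\sqrt m\,N_q}\le41R+C_KL^{5/2}R.\qquad\square$$

## 7 Conclusions

A learner retrained only on its latest log can far exceed the accuracy that one log supports. We determined by how much, for every fixed number of arms and across all horizons. If each frozen policy must be at least as good as its logging policy, proportional imitation is optimal in the long run up to a universal constant.

The lower bounds rely on the log being the only state, with no clock, time stamps or stored model. Cover (1968) showed that a clock changes finite-memory problems substantially. Theorems 1 and 2 match only up to powers of $\log T$ and constants depending on $K$, and Theorem 1 needs a spread first log. The optimal dependence on $K$, the best safe rule for short horizons, and the cost of safety for adaptive rules remain open.

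## Appendix A: Omitted Proofs

### A.1 Proof of Proposition 1

For UCB, let arm 1 always pay $1/\sqrt m$ and let the other arms pay $0$. Suppose that two consecutive deployments together contain fewer than $m/5$ pulls of the other arms. Throughout the second deployment, $k_1>4m/5$ and $k_2<m/5$. The index of arm 1 is then below
$$\frac1{\sqrt m}+\frac\beta2\sqrt{\frac5m}\le\beta\sqrt{\frac5m},$$
which is below the index of arm 2. So arm 1 is never pulled in the second deployment, a contradiction. The regret is therefore at least $\lfloor G/2\rfloor\sqrt m/5\ge T/(15\sqrt m)$.

For LCB, relabel the arms so that $m_1=m_{\min}$. Let arm 1 be Bernoulli$(1/2)$, and let the others always pay $1/2-\Delta$, where $\Delta=1/(4\sqrt{m_1})$.

In the first log, $Z=2\sqrt{m_1}(\hat\mu_1-1/2)$ is symmetric, with $\mathbb EZ^2=1$ and $\mathbb EZ^4\le3$. The Paley–Zygmund inequality gives $\mathbb P(Z<-1/2)\ge3/32$. On this event, arm 1 has a lower index than arm 2 throughout the first deployment. It is then absent from the log and is never pulled again. The regret is at least $3T\Delta/32\ge T/(50\sqrt m)$. $\square$

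### A.2 Proof of Theorem 3(a)

Under an offline rule, the rewards in a log are fresh independent samples given its counts. The count vectors therefore form a Markov chain. In the one-step computations below, expectations are conditional on the current counts, and primes refer to the next log.

We have $\mathbb E\pi_i=p_i(1+(\mu_i-\mu_0)/2)$. Hence, for any function $\varphi$,
$$\mathbb E\sum_i\pi_i\varphi(\mu_i)=\sum_ip_i\varphi(\mu_i)+\tfrac12\operatorname{Cov}_{i\sim p}\big(\mu_i,\varphi(\mu_i)\big).\tag{11}$$
Taking $\varphi(x)=x$ proves safety.

Let $U=\{i:\mu_i\ge u\}$, and define
$$X=\sum_{i\in U}n_i,\qquad d=\sum_ip_i(u-\mu_i)_+,\qquad\gamma=\min\Big\{d,\frac8{X+1}\Big\}.$$

*Case 1: $d\le8/(X+1)$.* The covariance in (11) is nonpositive for a nonincreasing $\varphi$. So $\mathbb E\gamma'\le\mathbb Ed'\le d=\gamma$.

*Case 2: $d>8/(X+1)$.* As $d\le1$, we have $X\ge8$. Let $\hat\mu_U$ be the average of the $X$ rewards from arms in $U$, and let $\mu_U\ge u$ be its mean. Then $\pi(U)=(X/m)(1+x)$, where $x=(\hat\mu_U-\hat\mu_0)/2\ge-1/2$. The mean and variance of $x$ satisfy
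$$\bar x=\frac12\sum_{i\notin U}p_i(\mu_U-\mu_i)\ge\frac d2,\qquad\operatorname{Var}x\le\frac1{16}\Big(X\Big(\frac1X-\frac1m\Big)^2+\frac{m-X}{m^2}\Big)\le\frac1{16X}.$$
The identity
$$\frac1{1+x}=\frac1{1+\bar x}-\frac{x-\bar x}{(1+\bar x)^2}+\frac{(x-\bar x)^2}{(1+\bar x)^2(1+x)}$$
gives $\mathbb E\frac1{1+x}\le1-\frac d3+\frac1{8X}$.

Given $\pi$, the count $X'$ is binomial, so $\mathbb E[1/(X'+1)\mid\pi]\le1/(m\pi(U))$. Using $X\ge8$, we obtain
$$\mathbb E\frac{X+1}{X'+1}\le\Big(1+\frac1X\Big)\Big(1-\frac d3+\frac1{8X}\Big)\le1-\frac d3+\frac4{3(X+1)}\le1-\frac d6 .$$
Thus $\mathbb E\gamma'\le(1-d/6)\gamma$.

The two cases show that $(\gamma_g)$ is a supermartingale. As $d=\gamma$ in Case 1, for every $g$,
$$\mathbb E\big[d_g\mathbf 1\{\text{Case 1 at }g\}\big]\le\gamma_0\le\frac8{m(u)+1}.$$

Now let $Z=(m+1)\gamma/8$, which is at least $1$ in Case 2. By Jensen's inequality,
$$\mathbb E\log(1+Z')\le\log(1+Z)-\frac d{12}\,\mathbf 1\{\text{Case 2}\}.$$
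Summing over $g$ gives
$$\sum_{g\ge0}\mathbb E\big[d_g\mathbf 1\{\text{Case 2 at }g\}\big]\le12\log\Big(1+\frac{m+1}{m(u)+1}\Big).$$
The claim follows because $\sum_t(u-\mu_{I(t)})_+=m\sum_{g=1}^Gd_g$. $\square$

### A.3 Proof of Theorem 3(b)

Relabel the arms so that $m_1=m_{\min}=:k$, and note that $k\le m/2$. Under $\mathbb P_\theta$, let arm 1 be Bernoulli$(1/2+\theta)$ and let all other arms be Bernoulli$(1/2)$.

For fixed counts, safety says that $\theta(\mathbb E_\theta\pi_1-n_1/m)\ge0$ for $\theta$ of either sign. Since $\mathbb E_\theta\pi_1$ is a polynomial in $\theta$, it follows that $\mathbb E_0\pi_1=n_1/m$. The count $X_g$ of arm 1 in $D_g$ is therefore a $\mathbb P_0$-martingale with respect to the count vectors.

If $k=0$, arm 1 is never pulled under $\mathbb P_0$. The same is then true under $\mathbb P_{1/2}$, and the regret is $T/2$.

Assume $k\ge1$, and let $\tau=\inf\{g:X_g\ge3k/2\}$. The maximal inequality gives $\mathbb P_0(\tau>G)\ge1/3$.

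For $g<\tau$, put $p=X_g/m\le3/4$ and $\psi(s)=\log(1-p+pe^{-s})$. We have $\psi(0)=0$, $\psi'(0)=-p$, and $\psi''\ge p(1-p)/e\ge p/(4e)$ on $[0,1]$. Jensen's inequality in $\pi_1$ yields
$$\mathbb E_0\big[e^{-X_{g+1}/k}\mid\text{counts up to }g\big]\ge e^{m\psi(1/k)}\ge e^{-X_g/k}\Big(1+\frac{X_g}{8ek^2}\Big)\ge e^{-X_g/k}+\frac{X_g}{100k^2}.$$
The last step uses $X_g/k\le3/2$ and $8e^{5/2}<100$. Since $e^{-X_g/k}\in[0,1]$, summing gives
$$\mathbb E_0\sum_{g<\tau}X_g\le100k^2 .$$

Take $\Delta=1/(100k)$, and stop the history just after the counts of $D_{\tau\wedge G}$ are revealed. The stopped history determines whether $\tau>G$, and it contains at most $\sum_{g<\tau}X_g$ rewards of arm 1. Each of these contributes $-\frac12\log(1-4\Delta^2)\le3\Delta^2$ to the divergence $\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\Delta)$ of the stopped histories. This divergence is thus at most $0.03$.

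By Pinsker's inequality, $\mathbb P_\Delta(\tau>G)\ge1/3-1/8>1/5$. On this event, at least a quarter of all pulls go to arms with gap $\Delta$. Hence $\mathcal R(T)\ge T\Delta/20=T/(2000k)$. $\square$
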